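# The Worst-Case Redundancy of Guessing Based on Compressed Side Information Is $n^{1/5}$ up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the exponent of lossy guessing with a rate-limited helper predicts the least guessing moment at blocklength $n$. For every fixed finite-alphabet memoryless source, the logarithm of the moment exceeds $n$ times the exponent by at most $O(n^{1/5}\log^4 n)$. The power $1/5$ cannot be lowered. We construct a source with binary side information and a distortion function for which, for the first moment and over an interval of rates, the excess is at least of order $n^{1/5}$.

**Index Terms:** Guessing, Redundancy, Side Information, Small-Ball Probability.

## I. Introduction

This paper treats a guessing counterpart of the redundancy problem in lossy source coding [2]. In both problems the first-order asymptotics are known, and one asks how much is lost at blocklength $n$. In source coding under expected distortion the loss is, under regularity conditions, logarithmic in $n$. We show that in guessing with a helper it can be a power of $n$.

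For background, consider the exact guessing problem of Massey [3] and Arıkan [4]. There, the least $\rho$-th moment of the number of guesses for an IID sequence is determined by the Rényi entropy up to a polynomial factor. Arıkan and Merhav [5] found the exponential growth rate when distortion is allowed. Graczyk, Lapidoth, Merhav, and Pfister [1] found this growth rate, $E$, when the guesser also receives a rate-$R$ description of a correlated sequence. Write the least moment in their problem as

$$e^{nE+\Delta_n},$$

and call $\Delta_n$ the *redundancy*. Their converse gives $\Delta_n\ge -O(\log n)$, and their direct part gives $\Delta_n\le o(n)$. Since the latter uses the method of types, one might expect that it can be sharpened to $O(\log n)$.

We determine, up to logarithmic factors, how far it can be sharpened:

1. For every fixed finite-alphabet instance of the problem, $\Delta_n\le O(n^{1/5}\log^4n)$.
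2. There is an instance, with $\rho=1$, in which $\Delta_n\ge\Omega(n^{1/5})$ throughout an interval of rates. This bound applies to all helpers and guessing strategies.

At the upper end of the interval $E$ vanishes, so the least expected number of guesses is $\exp(n^{1/5+o(1)})$.

The power $1/5$ has the following informal explanation. The helper does not know at which slope of the rate-distortion function the guesser will have to operate. In our example, a whole interval of slopes is equally unfavorable. As a function of the slope, the logarithm of the guessing cost fluctuates like $\sqrt n$ times an integrated Brownian motion. Confining it to a band of width $\Delta$ costs the helper about $(\sqrt n/\Delta)^{2/3}$ nats [12], and the two losses balance at $\Delta=n^{1/5}$.

Nonasymptotic bounds for guessing subject to distortion were derived by Saito and Matsushima [6] and by Kuzuoka [7]. Recent work treats the redundancy of lossy compression [9] and second-order rates for problems with side information or a helper [10], [11]. To our knowledge, neither of the two bounds above was known.

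Our proofs borrow several ideas. The direct part uses randomized guessing [7], [8], Beck's partial colorings [13], and Ahlswede's covering by permutations [14]. The converse refines the change of measure in [1]. It weakens correlations by revealing a random set of coordinates, as in [15] (see also [16]), and it uses a localization argument of the kind developed for free-boundary problems [17].

## II. Problem Statement and Notation

Logarithms are natural, and rates are in nats. The pairs $\{(X_i,Y_i)\}_{i=1}^n$ are IID according to a PMF $P_{XY}$ with positive marginals on a finite set $\mathcal X\times\mathcal Y$. We are given a finite set $\hat{\mathcal X}$, a distortion function $d\colon\mathcal X\times\hat{\mathcal X}\to\mathbb R_{\ge0}$, and constants $D>0$, $\rho>0$, and $R\ge0$. Put $\tilde d\triangleq d-D$. A guess $\hat x^n$ *succeeds* on $x^n$ if $\sum_i\tilde d(x_i,\hat x_i)\le0$. As in [1], we assume that every $x^n$ admits a successful guess, that is,

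$$\min_{\hat x}\tilde d(x,\hat x)\le0,\qquad x\in\mathcal X. \tag{1}$$

A helper maps $Y^n$ to a message $M$ taking at most $e^{nR}$ values. Given $M$, the guesser goes through $\hat{\mathcal X}^n$ in some order, and $G(X^n|M)$ is the position of the first successful guess. Let $\Gamma_n$ be the minimum of $\mathbb E[G(X^n|M)^\rho]$ over helpers and guessing strategies. By [1, Theorem 1], $\frac1n\log\Gamma_n$ tends to

$$E\triangleq\sup_{Q_Y}\ \inf_{Q_{U|Y}:\,I(Y;U)\le R}\ \sup_{Q_{X|YU}}\Big(\rho\,\mathrm R_{d,D}(Q_{X|U})-\mathrm D(Q_{XYU}\|P_{XY}Q_{U|Y})\Big), \tag{2}$$

where the alphabet of $U$ ranges over all finite sets, and $\mathrm R_{d,D}$ is the conditional rate-distortion function. Define $\Delta_n\triangleq\log\Gamma_n-nE$. Constants, including those implied by $O(\cdot)$, may depend on $(P_{XY},d,D,\rho,R)$ but not on $n$.

**Theorem 1.** *For every instance of the above problem there is a constant $K$ such that*

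$$\Delta_n\le Kn^{1/5}\log^4n,\qquad n\ge2.$$

To state the lower bound, we describe a source with a parameter $\epsilon\in(0,1)$. Let $Y,Y',S,T$ be independent. The variables $Y$ and $Y'$ are uniform on $\{\pm1\}$; $S\in\{1,2\}$ has $\Pr[S=2]=\epsilon$; and $T\in\{0,1\}$ has $\Pr[T=1]=1/4$. Let $V=Y$ if $S=1$, and $V=Y'$ if $S=2$. Set

$$X=(S,V,T),\qquad\hat{\mathcal X}=\{\pm1\}^2,\qquad d\big((s,v,t),\hat x\big)=1+t-v\hat x^{(s)},\qquad D=1, \tag{3}$$

where $\hat x^{(s)}$ is the $s$-th component of $\hat x$.

**Theorem 2.** *Consider (3) with $\rho=1$. For every sufficiently small $\epsilon>0$ there are rates $0<R_0<R_*$ such that, for every $R\in[R_0,R_*]$,*

$$\liminf_{n\to\infty}n^{-1/5}\Delta_n>0.$$

*The exponent $E$ is positive for $R_0\le R<R_*$ and is zero for $R=R_*$.*

**Remark 1.** The theorems identify the worst-case power of $n$, but we do not close the gap of $\log^4n$ between them.

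**Remark 2.** We do not use the cardinality bound in [1, Remark 1]. Its proof writes $\mathrm R_{d,D}(Q_{X|U})$ as the average of $\mathrm R_{d,D}(Q_{X|U=u})$, which disregards the allocation of distortion among the values of $U$. That allocation produces the supremum over $\lambda$ in Lemma 1 below.

Both proofs use a dual form of (2). For $\lambda\ge0$, let $\mathcal C_\lambda\subset\mathbb R^{\mathcal X}$ be the convex hull of the vectors $a_{\hat x}(x)\triangleq e^{-\lambda\tilde d(x,\hat x)}$. For a positive vector $c$ and a PMF $q$ on $\mathcal Y$, define

$$\psi(c,y)\triangleq\log\sum_xP_{X|Y}(x|y)c(x)^{-\rho},\qquad Q_c(x|y)\triangleq P_{X|Y}(x|y)\,c(x)^{-\rho}e^{-\psi(c,y)},$$

$$\Psi_\lambda(q)\triangleq\min_{c\in\mathcal C_\lambda}\sum_yq(y)\psi(c,y). \tag{4}$$

The function $\psi(\cdot,y)$ is convex and nonincreasing, and $|\psi(c,y)|\le\rho\lambda\max|\tilde d|$ on $\mathcal C_\lambda$. Differentiating toward $a_{\hat x}$ shows that a minimizer in (4) satisfies

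$$\sum_{x,y}q(y)Q_c(x|y)\frac{a_{\hat x}(x)}{c(x)}\le1,\qquad\hat x\in\hat{\mathcal X}. \tag{5}$$

We shall often use the variational formula

$$\log\mathbb E_P[e^Z]=\max_Q\big(\mathbb E_Q[Z]-\mathrm D(Q\|P)\big). \tag{6}$$

**Lemma 1.** *With $q_u\triangleq Q_{Y|U=u}$, the inner supremum in (2) equals*

$$\sup_{\lambda\ge0}\mathbb E[\Psi_\lambda(q_U)]-\mathrm D(Q_Y\|P_Y).$$

*Proof.* The Lagrangian form of the rate-distortion function [20] is

$$\mathrm R_{d,D}(Q_{X|U})=\sup_{\lambda\ge0}\sum_uQ_U(u)\min_{c\in\mathcal C_\lambda}\mathbb E[-\log c(X)\mid U=u].$$

The divergence in (2) is $\mathrm D(Q_Y\|P_Y)$ plus the conditional divergence of $Q_{X|YU}$ from $P_{X|Y}$. For fixed $\lambda$ and $u$, the resulting objective is concave in $Q_{X|Y,U=u}$ and convex in $c$. Exchange the maximum and the minimum, and apply (6) for each $y$. ∎

## III. Achievability

This section proves Theorem 1. We may assume that $n$ is large. Put

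$$k\triangleq\lceil n^{1/5}\rceil,\qquad L\triangleq k\log^3n.$$

We first need to control the dependence of (4) on $\lambda$.

**Lemma 2.** *There are a finite set $\mathcal Z\subset[0,\infty)$ containing $0$ and a constant $K$ such that the following holds for every positive PMF $q$. The minimizer $c_\lambda(q)$ in (4) is unique, and $\psi_\lambda(q,y)\triangleq\psi(c_\lambda(q),y)$ is continuous and piecewise $C^2$ in $\lambda$. On every closed interval $J\subset[0,\infty)$ with $0<|J|\le\min\{1,\operatorname{dist}(J,\mathcal Z)\}$, the total variation of its derivative satisfies*

$$|J|\operatorname{TV}_J\big(\partial_\lambda\psi_\lambda(q,y)\big)\le K/\sqrt{q(y)}.$$

The proof is in Appendix A.

Let $\Lambda$ consist of the multiples of $1/n$ in $[0,K_0\log n]$ at distance at least $1/n$ from $\mathcal Z$. The constant $K_0$ is chosen in the proof of Lemma 4. The least element of $\Lambda$ and the gaps in $\Lambda$ are $O(1/n)$. Subdividing dyadically toward $\mathcal Z$, cover $\Lambda$ by $O(\log n)$ intervals $J\subset[0,K_0\log n]$ of the kind in Lemma 2. For a continuous, piecewise $C^2$ function $\varphi$ on these intervals, define the seminorm

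$$\|\varphi\|\triangleq\max_J|J|\operatorname{TV}_J(\varphi').$$

For vector-valued functions we also maximize over the components.

**Lemma 3 (Small-Ball lemma).** *Let $\{Z_i\}$ be $O(n\log n)$ independent chance variables on an alphabet of bounded size. Let the functions $\varphi_i(z,\cdot)$ have a bounded number of components and satisfy*

$$|\varphi_i(z,\lambda)|=O(\log n),\qquad\|\varphi_i(z,\cdot)\|^2=O(n),\qquad\sum_i\mathbb E\|\varphi_i(Z_i,\cdot)\|^2=O(n\log n).$$

*Then, with probability at least $e^{-O(L)}$,*

$$\max_{\lambda\in\Lambda}\Big|\sum_i\big(\varphi_i(Z_i,\lambda)-\mathbb E[\varphi_i(Z_i,\lambda)]\big)\Big|=O(L).$$

The proof is in Appendix B. We next construct the guesser.

**Lemma 4.** *Given positive PMFs $q_1,\dots,q_n$ on $\mathcal Y$, there is a random guess whose probability $p(x^n)$ of succeeding on $x^n$ satisfies, for every $y^n$,*

$$\mathbb E\big[p(X^n)^{-\rho}\,\big|\,Y^n=y^n\big]\le\exp\Big(\max_{\lambda\in\Lambda}\sum_i\psi_\lambda(q_i,y_i)+O(L\log n)\Big).$$

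*Proof.* Write $c_\lambda(q_i)=\sum_{\hat x}r_{\lambda,i}(\hat x)a_{\hat x}$ for a PMF $r_{\lambda,i}$. Let $\ell$ be a large power of $n$. For consecutive elements $\lambda<\lambda'$ of $\Lambda$ and $s\in\{0,1/\ell,\dots,1\}$, define the *candidate* $(\lambda,r_1,\dots,r_n)$ by

$$r_i=\Big(1-\frac1n\Big)\big((1-s)r_{\lambda,i}+s\,r_{\lambda',i}\big)+\frac1{n|\hat{\mathcal X}|}.$$

There are polynomially many candidates. Order them lexicographically by $(\lambda,s)$.

For a given candidate, put $c_i(x)=\sum_{\hat x}r_i(\hat x)e^{-\lambda\tilde d(x,\hat x)}$. Componentwise,

$$c_i\ge\big(1-O(1/n)\big)\big((1-s)c_\lambda(q_i)+s\,c_{\lambda'}(q_i)\big),$$

so monotonicity and convexity of $\psi$ give

$$\sum_i\psi(c_i,y_i)\le\max_{\lambda\in\Lambda}\sum_i\psi_\lambda(q_i,y_i)+O(1). \tag{7}$$

Fix $x^n$. Let $\bar d$ be the mean of $\sum_i\tilde d(x_i,\hat X_i)$ under the tilted law

$$\prod_i\frac{r_i(\hat x_i)\,e^{-\lambda\tilde d(x_i,\hat x_i)}}{c_i(x_i)}.$$

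From one candidate to the next, either $s$ changes by $1/\ell$, or the PMFs $r_i$ stay fixed and $\lambda$ changes by $O(1/n)$. Since $e^\lambda$ is polynomially bounded, $\bar d$ changes by $O(1)$ if $\ell$ is large enough. For large $K_0$, the last candidate has $\bar d\le1$. Indeed, its tilted probability of a letter that does not minimize $\tilde d(x_i,\cdot)$ is at most $n^{-2}$, and (1) applies.

Take the first candidate with $\bar d\le1$. Either $\bar d\ge-O(1)$, or $\lambda=O(1/n)$. In both cases $\lambda\bar d\ge-O(\log n)$. By Lemma 3, applied to functions that are constant in $\lambda$, the event

$$\sum_i\tilde d(x_i,\hat X_i)=\bar d+O(L)$$

has tilted probability at least $e^{-O(L)}$. Undoing the tilt, its probability under $\prod_ir_i$ is at least

$$e^{-O(L\log n)}\prod_ic_i(x_i). \tag{8}$$

Every $\hat x^n$ in this event is within Hamming distance $O(L)$ of a successful guess. This follows from (1), because replacing a nonminimizing letter by a minimizing one lowers the distortion by at least a positive constant.

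The random guess is now produced as follows. Choose a candidate uniformly, draw a sequence from $\prod_ir_i$, and output a uniform element of the Hamming ball of the above radius around it. The ball has $e^{O(L\log n)}$ elements, so $p(x^n)$ has a lower bound of the form (8) for some candidate. Hence

$$p(x^n)^{-\rho}\le e^{O(L\log n)}\sum_{\text{candidates}}\prod_ic_i(x_i)^{-\rho}.$$

Take the conditional expectation and use (7). ∎

*Proof of Theorem 1.* Fix a type $Q$ of denominator $n$ on $\mathcal Y$, with type class $\mathcal T(Q)$, and put $E_Q=E+\mathrm D(Q\|P_Y)$. All estimates below are uniform in $Q$. By Lemma 1 there is a finite-valued $U$ with

$$\mathbb E[q_U]=Q,\qquad\mathbb E[H(q_U)]\ge H(Q)-R,\qquad\max_{\lambda\in\Lambda}\mathbb E[\Psi_\lambda(q_U)]\le E_Q+1/n.$$

Mix each $q_u$ with the uniform PMF, giving the latter weight $1/n$. This preserves the three relations up to $O(n^{-1}\log n)$ and ensures that $q_u(y)\ge1/(n|\mathcal Y|)$. By Carathéodory's theorem, we may then reduce the support of $U$ to $|\Lambda|+O(1)=O(n\log n)$ points without changing any of these expectations.

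We next assign the PMFs $q_u$ to coordinates. Take $\lfloor nQ_U(u)\rfloor+Z_u$ copies of $q_u$, where the $Z_u\in\{0,1\}$ are independent and make the expected number of copies $nQ_U(u)$. By Lemma 2, the function $\lambda\mapsto\Psi_\lambda(q_u)$ has bounded seminorm. Lemma 3 therefore applies to

$$\varphi_u(z,\lambda)=z\cdot\big(\Psi_\lambda(q_u),H(q_u),q_u\big).$$

Fix an outcome satisfying its conclusion. The total number of copies is then $n+O(L)$. Adding or deleting $O(L)$ copies gives $q_1,\dots,q_n$ with

$$\sum_iq_i=nQ+O(L),\qquad\sum_iH(q_i)\ge n(H(Q)-R)-O(L),$$

$$\max_{\lambda\in\Lambda}\sum_i\Psi_\lambda(q_i)\le nE_Q+O(L\log n).$$

Apply Lemma 3 again, now to independent $Z_i\sim q_i$ and

$$\varphi_i(y,\lambda)=\big(\psi_\lambda(q_i,y),\ \log q_i(y),\ \mathbf 1_y\big),$$

where $\mathbf 1_y$ is the indicator vector of $y$. Its hypotheses hold because $\|\varphi_i(y,\cdot)\|^2\le K^2/q_i(y)$. We obtain a set of sequences of total probability at least $e^{-O(L)}$. Each of them has probability at most $e^{-n(H(Q)-R)+O(L)}$, has letter counts $nQ+O(L)$, and satisfies

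$$\max_{\lambda\in\Lambda}\sum_i\psi_\lambda(q_i,y_i)\le nE_Q+O(L\log n). \tag{9}$$

Change $O(L)$ letters of each sequence to bring it into $\mathcal T(Q)$. This preserves the form of (9), and at most $e^{O(L\log n)}$ sequences share an image. Thus (9) holds on a set $\mathcal B\subseteq\mathcal T(Q)$ with

$$|\mathcal B|\ge|\mathcal T(Q)|\,e^{-nR-O(L\log n)}.$$

Under a uniformly random permutation of the coordinates, the image of $\mathcal B$ contains a given element of $\mathcal T(Q)$ with probability $|\mathcal B|/|\mathcal T(Q)|$. By the union bound, some $e^{nR+O(L\log n)}$ permuted copies of $\mathcal B$ cover $\mathcal T(Q)$. Associate with each copy the correspondingly permuted random guess of Lemma 4.

Distribute the copies, for all types together, evenly among $\lfloor e^{nR}\rfloor$ messages. The helper sends a message that holds a copy containing $Y^n$. The guesser draws IID guesses from the uniform mixture of the $e^{O(L\log n)}$ random guesses belonging to that message. A geometric variable with parameter $p$ has $\rho$-th moment $O(p^{-\rho})$, so Lemma 4 and (9) yield

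$$\mathbb E[G^\rho]\le\sum_Qe^{-n\mathrm D(Q\|P_Y)}e^{nE_Q+O(L\log n)}=e^{nE+O(L\log n)}.$$

Some realization of the random guesses does at least as well. Deleting repeated guesses makes it a strategy of the required form. ∎

## IV. Converse

This section proves Theorem 2. We begin by evaluating (4) for the source (3).

The elements of $\mathcal C_\lambda$ are the vectors

$$c(s,v,t)=e^{-\lambda t}(1+\sigma_sv)\cosh\lambda,\qquad|\sigma_1|,|\sigma_2|\le\tanh\lambda,$$

and

$$\psi(c,y)=\log\frac{3+e^\lambda}{4\cosh\lambda}+\log\Big(\frac{1-\epsilon}{1+\sigma_1y}+\frac{\epsilon}{1-\sigma_2^2}\Big).$$

The choice $\sigma_2=0$ is optimal. Define an increasing bijection $\tau$ of $(-1,1)$ and positive even functions $\eta$ and $b$ by

$$\tau(\sigma)=\frac{(1+\epsilon)\sigma}{1+\epsilon\sigma^2},\qquad\eta(\tau(\sigma))=\frac{(1-\epsilon)(1+\epsilon\sigma^2)}{(1+\epsilon)(1-\epsilon\sigma^2)},\qquad b(s)=\frac{\eta(s)}{1-s^2}.$$

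Note that $\eta'>0$ on $(0,1)$. Differentiation shows that, for $y=\pm1$,

$$\log\Big(\frac{1-\epsilon}{1+\sigma y}+\epsilon\Big)=\int_0^{\tau(\sigma)}(s-y)b(s)\,ds.$$

From now on we parametrize the slope by $t=\tau(\tanh\lambda)\in[0,1)$, and a PMF on $\{\pm1\}$ by its mean $m$. Put $B(t)=\log\frac{3+e^\lambda}{4\cosh\lambda}$. By the last display, the optimal $\tau(\sigma_1)$ is $m$ clipped to $[-t,t]$. With $\operatorname{sgn}0=1$, the value of $\psi$ at the minimizer and the minimum are therefore

$$\psi_t(m,y)=B(t)+\int_0^{\min\{t,|m|\}}(s-y\operatorname{sgn}m)\,b(s)\,ds, \tag{10}$$

$$\Psi_t(m)=B(t)-\int_0^t(|m|-s)_+\,b(s)\,ds. \tag{11}$$

Let $C\triangleq B'/b$. It has the sign of $1-3\sinh\lambda$, so it is positive below $t_*\triangleq\tau(1/\sqrt{10})$ and negative above. At $\epsilon=0$,

$$C(t)=\frac{e^\lambda}{3+e^\lambda}-t,\qquad\lambda=\operatorname{artanh}t.$$

On $[0,t_*]$ we have $e^\lambda<3$, so the first term has positive first and second derivatives. Its first derivative is at most $\frac14\cosh^2\lambda<1$. By continuity, for all sufficiently small $\epsilon>0$,

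$$-1<C'<0\quad\text{and}\quad C''>0\qquad\text{on }[0,t_*]. \tag{12}$$

Fix such an $\epsilon$. With $H_{\mathrm b}$ the binary entropy function, define

$$\iota(m)\triangleq\log2-H_{\mathrm b}\Big(\frac{1+m}2\Big)=\int_0^1\frac{(|m|-s)_+}{1-s^2}\,ds,$$

$$R_*\triangleq\int_0^{t_*}\frac{C(s)}{1-s^2}\,ds,\qquad J_0\triangleq(t_*/3,\,2t_*/3).$$

The next lemma provides the interval of equally unfavorable slopes.

**Lemma 5.** *There is an $R_0\in(0,R_*)$ with the following property. For every $R\in[R_0,R_*]$ there are $\bar E\ge E$, $\beta>0$, and a probability measure $\nu$ on $[0,t_*]$ such that*

$$\int\Psi_t(m)\,d\nu(t)\ge\bar E+\beta\big(R-\iota(m)\big),\qquad m\in[-1,1]. \tag{13}$$

*On $J_0$, the measure $\nu$ has a density bounded away from zero. Moreover, $\bar E>0$ if $R<R_*$, and $\bar E=0$ if $R=R_*$.*

The proof is in Appendix C.

We also need a change-of-measure bound that retains the dependence on $y^n$. The letter $x^\circ=(2,1,0)$ has positive probability under both values of $Y$. Hence there is a $\kappa\in(0,\frac12]$ such that $Q_c(x^\circ|y)\ge\kappa$ for all $y$ and all $c\in\mathcal C_\lambda$ with $t\le t_*$. Put $\ell_n=1+n\log4$.

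**Lemma 6.** *Fix a guessing order, and let $g(y^n)$ be its expected number of guesses when $X^n\sim\prod_iP_{X|Y}(\cdot|y_i)$. Let $Y^n$ have an arbitrary law. Obtain $\tilde Y^n$ by replacing each $Y_i$ by $0$, independently, with probability $\kappa'\in[0,\kappa]$. Define*

$$m_i=\mathbb E[Y_i\mid\tilde Y^{i-1}],\qquad\Theta_t=\mathbb E\Big[\sum_i\psi_t(m_i,Y_i)\,\Big|\,Y^n\Big].$$

*Then $\mathbb E\big[e^{\Theta_t}/g(Y^n)\big]\le\ell_n$ for every $t\in[0,t_*]$.*

*Proof.* Let $c_i$ be the minimizer in (4) for $m_i$. Generate $X^n$ as follows. If $\tilde Y_i=0$, set $X_i=x^\circ$. Otherwise draw $X_i$ from

$$\frac{Q_{c_i}(\cdot|Y_i)-\kappa'\mathbf 1_{x^\circ}}{1-\kappa'}.$$

Given $(Y^n,\tilde Y^{i-1},X^{i-1})$, the law of $X_i$ is then $Q_{c_i}(\cdot|Y_i)$. Since $X^{i-1}$ is a randomized function of $\tilde Y^{i-1}$, we also have $\mathbb E[Y_i\mid\tilde Y^{i-1},X^{i-1}]=m_i$.

By (5) and successive conditioning, $\prod_ia_{\hat x_i}(X_i)/c_i(X_i)$ has expectation at most one for every $\hat x^n$. If $\hat x^n(j)$ is the $j$-th guess, it follows that

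$$Z\triangleq\sum_{j=1}^{4^n}\frac1j\prod_i\frac{a_{\hat x_i(j)}(X_i)}{c_i(X_i)}$$

satisfies $\mathbb E[Z]\le\ell_n$. Keeping only the term of the first successful guess gives

$$\log G\ge-\log Z-\sum_i\log c_i(X_i).$$

By the chain rule and convexity, the divergence of the law of $X^n$ given $Y^n$ from $\prod_iP_{X|Y}(\cdot|Y_i)$ is at most

$$\sum_i\mathbb E\big[-\log c_i(X_i)-\psi_t(m_i,Y_i)\,\big|\,Y^n\big].$$

Thus (6) and Jensen's inequality give

$$\log g(Y^n)\ge\Theta_t-\mathbb E[\log Z\mid Y^n]\ge\Theta_t-\log\mathbb E[Z\mid Y^n].$$

Rearranging and taking expectations proves the claim. ∎

*Proof of Theorem 2.* Fix $R\in[R_0,R_*]$, a helper, and a guessing strategy. Let $g_M$ be the function $g$ for the order used upon message $M$, and define

$$\delta\triangleq\log\big(\ell_n\mathbb E[G(X^n|M)]\big)-n\bar E.$$

We show that $\delta$ is at least a positive constant times $k=\lceil n^{1/5}\rceil$ for large $n$. Since $\bar E\ge E$, this gives the bound on $\Delta_n$. Theorem 1 then forces $E=\bar E$, which gives the remaining assertions. We may assume that $\delta\le k$.

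*Step 1: Information about random sets of coordinates.* Let $A$ contain each index independently with probability $\alpha$, independently of the source. Put $\mathcal I(\alpha)=I(Y_A;M|A)$. Since the $Y_i$ are independent,

$$\mathcal I'(\alpha)=\sum_iI\big(Y_i;M,Y_{A\setminus\{i\}}\,\big|\,A\setminus\{i\}\big).$$

This is nondecreasing in $\alpha$. Hence $\gamma(\alpha)\triangleq\alpha nR-\mathcal I(\alpha)$ is concave, with $\gamma(0)=0$ and $\gamma(1)\ge0$.

Apply Lemma 6 conditionally on $M$, with $\kappa'=\kappa$. By Jensen's inequality,

$$\sum_i\mathbb E[\Psi_t(m_i)]=\mathbb E[\Theta_t]\le n\bar E+\delta.$$

By the chain rule, $\sum_i\mathbb E[\iota(m_i)]=\mathcal I(1-\kappa)/(1-\kappa)$. Integrating with respect to $\nu$ and using (13) gives $0\le\gamma(1-\kappa)\le\delta/\beta$. Concavity then yields

$$\gamma(\alpha)\le\frac{\delta}{\beta\kappa},\qquad0\le\alpha\le\tfrac12. \tag{14}$$

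*Step 2: Approximation by a product law.* Fix a constant $\alpha\in(0,\frac12]$, to be chosen in Step 4. Given $(M,A)$, let $\pi$ be the conditional law of $Y^n$. Define $\tilde\pi$ by keeping the law of $Y_A$ and making the other coordinates conditionally independent given $Y_A$, with unchanged conditional marginals. Then $\pi\ll\tilde\pi$.

Order the coordinates so that those in $A$ come first. Redefine $m_i$ as the $\tilde\pi$-conditional mean of $Y_i$ given the earlier coordinates. Each $m_i$ is also a conditional mean under $\pi$: given the earlier coordinates if $i\in A$, and given $Y_A$ otherwise. Expectations without a subscript refer to the true joint law of $(M,A,Y^n)$. By the chain rule and the convexity of $\mathcal I$,

$$\sum_i\mathbb E[\iota(m_i)]=\mathcal I(\alpha)+(1-\alpha)\mathcal I'(\alpha)\ge\mathcal I(\alpha)/\alpha.$$

Consequently, by (14),

$$\mathcal D\triangleq\mathbb E[\mathrm D(\pi\|\tilde\pi)]=\mathcal I(1)-\sum_i\mathbb E[\iota(m_i)]\le\frac{\gamma(\alpha)}\alpha=O(\delta). \tag{15}$$

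Since $\mathcal D\ge0$, we also have $\sum_i\mathbb E[\iota(m_i)]\le nR$.

Now put

$$\Theta_t=\sum_i\psi_t(m_i,Y_i),\qquad W_t=\log\big(\ell_ng_M(Y^n)\big)-\Theta_t.$$

By (13) and Jensen's inequality, $\mathbb E\int W_t\,d\nu\le\delta$. Lemma 6, applied to $\tilde\pi$ with $\kappa'=0$, gives $\mathbb E_{\tilde\pi}[e^{-W_t}]\le1$. The negative part $W_t^-$ therefore satisfies $\mathbb E_{\tilde\pi}[e^{W_t^-}]\le2$, and (6) gives $\mathbb E[W_t^-]\le\mathcal D+\log2$. Altogether,

$$\mathbb E\int_{J_0}|W_t|\,dt=O(\delta+1). \tag{16}$$

Thus $\Theta_t$ must be nearly constant on $J_0$. The remaining steps bound the cost of this.

*Step 3: Local tests.* For a smooth $\varphi$ with compact support in $J_0$, define

$$\Xi(\varphi)\triangleq\int\Theta_t\,(\varphi''/b)'(t)\,dt=-\int W_t\,(\varphi''/b)'(t)\,dt.$$

Put $w_i=Y_i\operatorname{sgn}m_i$. By (10),

$$\frac{\partial_t\Theta_t}{b(t)}=nC(t)+\sum_i(t-w_i)\,\mathbb I(t<|m_i|).$$

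Integration by parts therefore gives

$$\Xi(\varphi)=\sum_i\varphi(|m_i|)+\sum_i(w_i-|m_i|)\varphi'(|m_i|)-n\int\varphi\,C''dt. \tag{17}$$

Divide $J_0$ into $k$ windows of length $h=|J_0|/k$. Fix a smooth $\varphi$ supported in $(0,1)$ with $\varphi'=1$ on $[\frac13,\frac23]$. Fix also a nonzero smooth $\chi$ supported in $(\frac13,\frac23)$ with $0\le\chi\le1$. For the window with left end $t_j$, put $\varphi_j(t)=\varphi((t-t_j)/h)$ and $\chi_j(t)=\chi((t-t_j)/h)$. The corresponding kernels in the definition of $\Xi$ are $O(h^{-3})$, so (16) gives

$$h^3\,\mathbb E\sum_j\big(|\Xi(\varphi_j)|+|\Xi(\chi_j)|\big)=O(\delta+1). \tag{18}$$

*Step 4: Many windows contain many unrevealed coordinates.* Let $\zeta_j=\sum_i(w_i-|m_i|)\chi_j'(|m_i|)$. Under $\tilde\pi$, each of the $2^k$ sums $\sum_j\pm\zeta_j$ is a sum of $n$ martingale differences of size $O(1/h)$. Hoeffding's lemma gives

$$\mathbb E_{\tilde\pi}\exp\Big(n^{-3/5}\sum_j|\zeta_j|\Big)\le2^k\exp\big(O(n^{-1/5}h^{-2})\big)=e^{O(k)}.$$

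By (6), (15), (18), and $\delta\le k$,

$$\mathbb E\sum_j\big(|\zeta_j|+|\Xi(\chi_j)|\big)=O(n^{4/5}). \tag{19}$$

By (12), there is a constant $\kappa_1>0$, not depending on $\alpha$, with $\int\chi_jC''dt\ge2\kappa_1h$ for all $j$. Call a window *rich* if its middle third contains $|m_i|$ for at least $\kappa_1nh$ indices $i\notin A$. If window $j$ is not rich, (17) implies

$$\kappa_1nh\le\sum_{i\in A}\chi_j(|m_i|)+|\zeta_j|+|\Xi(\chi_j)|.$$

Sum over these windows and use (19). Their expected number is at most $(\alpha+o(1))k/(\kappa_1|J_0|)$. Choose $\alpha=\min\{\frac12,\kappa_1|J_0|/4\}$. For large $n$, the expected number of rich windows is then at least $k/2$.

*Step 5: Each rich window costs a constant.* Condition on $(M,A,Y_A)$. This fixes all the $m_i$ and hence the rich windows. Under $\tilde\pi$, the variables $\Xi(\varphi_j)$ are now independent, because they depend on disjoint sets of coordinates outside $A$.

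For a rich window, (17) expresses $h^3\Xi(\varphi_j)$ as a constant plus independent centered terms of size $O(h^2)$. Their total variance is at least $\kappa_1nh^5(1-t_*^2)$, which is bounded away from zero. By the Berry–Esseen theorem, for large $n$, the variable $h^3|\Xi(\varphi_j)|$ exceeds a fixed positive constant with probability at least $1/2$. Hence, for a constant $\kappa_2>0$,

$$\mathbb E_{\tilde\pi}\big[e^{-h^3|\Xi(\varphi_j)|}\,\big|\,Y_A\big]\le e^{-\kappa_2}.$$

Multiply over the rich windows, apply (6) conditionally, and average. Since $\pi$ and $\tilde\pi$ have the same $Y_A$-marginal, the conditional divergences average to $\mathcal D$. We obtain

$$h^3\,\mathbb E\sum_j|\Xi(\varphi_j)|\ge\kappa_2k/2-\mathcal D.$$

Together with (15) and (18), this shows that $k=O(\delta+1)$, with a constant that does not depend on the helper or the guessing strategy. ∎

## Appendix A

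We prove Lemma 2. All constants in this appendix are independent of $q$ and $\lambda$.

Given $c$, let $(Y,X)\sim qQ_c$. The marginal $Q_X$ is positive. Put

$$w(x)=\frac{Q_X(x)}{c(x)},\qquad\langle u,v\rangle=\mathbb E\Big[\frac{u(X)v(X)}{c(X)^2}\Big],$$

and let $|\cdot|$ be the associated norm. Then $|c|=1$ and $w\cdot v=\langle c,v\rangle$. The objective in (4) has gradient $-\rho w$ and Hessian $\rho\mathcal H$, where

$$\mathcal H(u,v)=\langle u,v\rangle+\rho\,\mathbb E\Big[\operatorname{Cov}\Big(\frac{u(X)}{c(X)},\frac{v(X)}{c(X)}\,\Big|\,Y\Big)\Big].$$

Thus $|u|^2\le\mathcal H(u,u)\le(1+\rho)|u|^2$. The minimizer $c=c_\lambda(q)$ is therefore unique and, by compactness, continuous in $\lambda$. Call $\hat x$ *active* if (5) holds with equality, that is, if $w\cdot a_{\hat x}=1$. Since $w\cdot c=1$, the vector $c$ is a convex combination of the active $a_{\hat x}$.

The map $(q,\lambda)\mapsto c_\lambda(q)$ is first-order definable in the real exponential field, which is o-minimal [18]. In an o-minimal structure, a definable function of one variable is piecewise $C^2$, and the members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components [19]. So, after removing a bounded number of points, $[0,\infty)$ splits into a bounded number of open intervals on each of which $c$ is $C^2$, the active set is constant, and every $\partial_\lambda\psi_\lambda(q,y)$ is monotone.

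Form the matrix whose columns are all the $a_{\hat x}$ and all their pairwise differences. Its minors are real linear combinations of exponentials in $\lambda$. Let $\mathcal Z$ consist of $0$ and the nonnegative zeros of the minors that do not vanish identically. This set is finite. Each such minor $p$ has zeros of finite order, and $p'/p$ converges as $\lambda\to\infty$. Hence

$$|p'/p|=O(s),\qquad s\triangleq1+1/\operatorname{dist}(\lambda,\mathcal Z). \tag{20}$$

We show that $|c'|=O(s)$ on the above intervals, away from $\mathcal Z$. This suffices. Indeed, $\partial_\lambda\psi_\lambda(q,y)=-\rho\,\mathbb E[c'(X)/c(X)\mid Y=y]$ is then $O(s/\sqrt{q(y)})$, it has a bounded number of monotone pieces, and $s\le2/|J|$ on $J$.

Fix such a $\lambda$ and freeze the norm there. We claim that the span of any fixed set of columns admits, near $\lambda$, a smoothly varying projection $\Pi$ onto it whose derivative at $\lambda$ has operator norm $O(s)$.

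To see this, rescale the coordinates so that the norm is Euclidean. This does not affect (20). Choose a basis among the given columns; it remains a basis nearby because $\lambda\notin\mathcal Z$. Choose the set of rows on which its minor has the largest modulus. Let $\Pi v$ be the element of the span that agrees with $v$ on these rows. By Cramer's rule, every entry of $\Pi$ that is not identically zero is, up to sign, a ratio of two minors and has modulus at most one at $\lambda$. By (20), its derivative is $O(s)$.

Let $\mathcal V$ be the span of the active $a_{\hat x}$, and $\mathcal V_0$ the span of their differences. Let $\Pi$ and $\Pi_0$ be the corresponding projections. The vector $w$ annihilates $\mathcal V_0$, so $\mathcal V$ is the orthogonal sum of $\mathcal V_0$ and $\mathbb Rc$. Differentiating $c=\Pi c$ shows that $c'$ is within $O(s)$ of $\mathcal V$. Writing $c=\sum r(\hat x)a_{\hat x}$ over the active letters, we also have

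$$\langle c,c'\rangle=-w'\cdot c=\sum r(\hat x)\,w\cdot a'_{\hat x}=O(1),$$

because $|a'_{\hat x}(x)|\le a_{\hat x}(x)\max|\tilde d|$. Hence $|c'-v_0|=O(s)$ for some $v_0\in\mathcal V_0$.

Differentiating $w\cdot\Pi_0v_0=0$, with $v_0$ held fixed, gives $|w'\cdot v_0|=O(s|v_0|)$. Since $-w'\cdot v=\mathcal H(c',v)$ for every $v$,

$$|c'|^2\le\mathcal H(c',v_0)+\mathcal H(c',c'-v_0)=O\big(s|c'|+s^2\big).$$

Thus $|c'|=O(s)$. ∎

## Appendix B

We prove Lemma 3 by generating the $Z_i$ in rounds.

We maintain PMFs $p_i$, initially the laws of the $Z_i$. Call $i$ *live* if $p_i$ is not a point mass. In each round, and for each live $i$, choose distinct letters $z,z'$ in the support of $p_i$ and put

$$v_i=\min\{p_i(z),p_i(z')\}\,(\mathbf 1_z-\mathbf 1_{z'}).$$

Replace $p_i$ by $p_i+\frac12(\xi_i-\xi_i')v_i$, where $\xi$ and $\xi'$ are independent uniform sign vectors. The product PMF $\prod_ip_i$ is a martingale. We may therefore stop at any bounded stopping time and draw $\{Z_i\}$ from the current product, and the resulting law is the prescribed one.

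Put $\omega_i(z)=\|\varphi_i(z,\cdot)\|^2$. Consider a round that starts with

$$\sum_ip_i\cdot\omega_i=O(n\log n), \tag{21}$$

as the first round does. Let $g_i=\sum_zv_i(z)\varphi_i(z,\cdot)$. Since $|v_i|\le p_i$ componentwise, Jensen's inequality gives $\sum_i\|g_i\|^2=O(n\log n)$.

For each interval $J$ and each component, consider the measure $\sum_i\|g_i\|\,|J|\,|dg_i'|$ on $J$. Its mass is $O(n\log n)$. Choose $O(k)$ knots, including the ends of $J$, so that each open gap has length at most $|J|/k$ and carries at most a fraction $1/k$ of this mass. Let $\hat g_i$ interpolate $g_i$ linearly between the knots. On a gap $J'$ we have $|g_i-\hat g_i|\le k^{-1}|J|\operatorname{TV}_{J'}(g_i')$. Hence, at every $\lambda\in\Lambda$,

$$\sum_i(g_i-\hat g_i)^2=O(k^{-3}n\log n)=O(k^2\log n).$$

By Hoeffding's inequality and the union bound, at least half of the sign vectors satisfy

$$\max_{\lambda\in\Lambda}\Big|\sum_i\xi_i\big(g_i(\lambda)-\hat g_i(\lambda)\big)\Big|=O(k\log n).$$

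Classify these sign vectors by the integer parts of $\sum_i\xi_ig_i$ at all $O(k\log n)$ knots, and by the integer part of $\sum_i\xi_i\,v_i\cdot\omega_i$. There are $e^{O(k\log^2n)}$ classes. By the Cauchy–Schwarz inequality, $\xi$ and $\xi'$ lie in a common class with probability at least $e^{-K_1k\log^2n}$, for a constant $K_1$. In that event, $\sum_{i,z}p_i(z)\varphi_i(z,\lambda)$ changes by $O(k\log n)$ uniformly on $\Lambda$, and the left side of (21) changes by at most one.

Let $N$ be the number of live indices. Independently, each of their supports loses a letter with probability at least $1/4$. So at least $N/8$ of them do, except with probability $e^{-N/32}$. Call the round *successful* if this happens and $\xi,\xi'$ lie in a common class. If $N\ge64K_1k\log^2n$, the round is successful with conditional probability at least $\frac12e^{-K_1k\log^2n}$.

Stop when a round fails or when $N<64K_1k\log^2n$. A successful round reduces $\sum_i(|\operatorname{supp}p_i|-1)$ by a constant factor. There are thus $O(\log n)$ rounds, and (21) holds with a single constant at the start of each. With probability at least $e^{-O(L)}$, no round fails. The rounds then contribute $O(k\log^2n)$ to the deviation in the lemma, and the final draw contributes $O(N\log n)=O(L)$. ∎

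## Appendix C

We prove Lemma 5. Constants in this appendix do not depend on $R\in[R_*/2,R_*]$.

For a probability measure $\mu$ on $[0,1]$, put $C_\mu(s)=\int(m-s)_+\,d\mu(m)$. By (11),

$$\Phi_\mu(t)\triangleq\int\Psi_t(m)\,d\mu(m)=\int_0^t(C-C_\mu)\,b\,ds.$$

This function decreases beyond $t_*$. Define

$$\bar E\triangleq\min_{\mu:\,\int\iota\,d\mu\le R}\ \max_{0\le t\le t_*}\Phi_\mu(t). \tag{22}$$

The minimum is attained by weak compactness.

We first check that $E\le\bar E$. Take a finitely supported feasible $\mu$ and any $Q_Y$. Independently of $Y$, draw $m\sim\mu$ and then a sign $\xi$ of mean $m$. Let $U=(m,\xi Y)$. Then $I(Y;U)\le\int\iota\,d\mu\le R$. Bound the minimum in (4) for $q_U$ by using the vector $c$ that is optimal for the mean $m\xi Y$. By (10), the expected value of this bound is $\Phi_\mu(t)$. Lemma 1 gives $E\le\max_t\Phi_\mu(t)$. A general $\mu$ is handled by rounding $m$ down to increasingly fine grids.

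We next solve (22) at $R=R_*$. By (12), there is a probability measure $\mu_*$ with mass $1+C'(0)$ at $0$, density $C''$ on $(0,t_*)$, and mass $-C'(t_*)$ at $t_*$. It satisfies $C_{\mu_*}=\max\{C,0\}$. Hence $\int\iota\,d\mu_*=R_*$, and $\Phi_{\mu_*}=0$ on $[0,t_*]$.

Define a probability measure $\nu_*$ on $[0,t_*]$ by $\nu_*((s,t_*])=\eta(0)/\eta(s)$ for $0\le s<t_*$. It has the positive density $\eta(0)\eta'/\eta^2$ on $(0,t_*)$. For every $\mu$,

$$\int\Phi_\mu\,d\nu_*=\eta(0)\int_0^{t_*}\frac{C-C_\mu}{1-s^2}\,ds\ge\eta(0)\Big(R_*-\int\iota\,d\mu\Big). \tag{23}$$

This proves the lemma at $R_*$, with $\bar E=0$, $\nu=\nu_*$, and $\beta=\eta(0)$. It also shows that $\bar E\ge\eta(0)(R_*-R)$ for every $R$.

Now let $R_*/2\le R<R_*$, and let $\mu$ attain (22). The point mass at zero satisfies the constraint strictly. Lagrange duality and the minimax theorem therefore give $\beta\ge0$ and $\nu$ satisfying (13). It remains to show that $\beta>0$ and that $\nu$ has the required density when $R$ is close to $R_*$.

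The functions

$$F_1(t)=\bar E-\Phi_\mu(t),\qquad F_2(m)=\int\Psi_t(m)\,d\nu(t)+\beta(\iota(m)-R)-\bar E$$

are nonnegative on $[0,t_*]$ and $[0,1]$, respectively. Moreover,

$$\int F_1\,d\nu+\int F_2\,d\mu=\beta\Big(\int\iota\,d\mu-R\Big)\le0,$$

so both integrals vanish. We also have

$$0\le\int F_2\,d\mu_*=\beta(R_*-R)-\bar E,\qquad\int F_1\,d\nu_*\le\bar E,$$

the latter by (23). The first relation gives $\beta\ge\eta(0)$, and $F_2(0)\ge0$ gives $\beta=O(1)$. Adding the two relations yields

$$\int_{t_*/4}^{3t_*/4}(F_1+F_2)\,dt=O(R_*-R). \tag{24}$$

We show that if this integral is small, then $F_1+F_2$ vanishes on $J_0$. On $(0,t_*)$, define

$$P_1=F_1'/b=C_\mu-C,\qquad P_2=F_2''/b=\beta/\eta-\nu((\,\cdot\,,t_*]).$$

In the sense of measures,

$$dP_1'=d\mu-C''dt,\qquad dP_2=d\nu-\beta\eta'\eta^{-2}dt. \tag{25}$$

Let $\Omega=F_1P_2-P_1F_2'+P_1'F_2$. In each product, one factor is locally Lipschitz and the other has locally bounded variation, so the product rule applies. Since $F_1\,d\nu=F_2\,d\mu=0$,

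$$d\Omega=F_1\,dP_2+F_2\,dP_1'=-\big(\beta\eta'\eta^{-2}F_1+C''F_2\big)\,dt. \tag{26}$$

We take the continuous version of $\Omega$. Both coefficients on the right of (26) are bounded away from zero on $[t_*/4,3t_*/4]$.

**Claim.** There is a constant $K_2$ with the following property. Let $h>0$, and let $J\subseteq[t_*/4,3t_*/4]$ be an interval with $|J|>2K_2h$ and $\int_J(F_1+F_2)\le h^4$. Write $J^{(r)}$ for $J$ with a length $rh$ removed at each end. Then

$$\int_{J^{(K_2)}}(F_1+F_2)\le(h/2)^4.$$

To prove the claim, let $\phi$ be a smooth probability density, obtained by rescaling a fixed bump to a subinterval of $J$ of length $h$. Integration by parts gives

$$\int P_1'\phi=\int F_1\,(\phi'/b)'=O(h),\qquad\int P_2\phi=\int F_2\,(\phi/b)''=O(h).$$

In the same way, $\int P_1\phi$ and $\int F_2'\phi$ are $O(h^2)$. By (25), adding a fixed linear function to $P_1'$ or $P_2$ makes it nondecreasing. Comparison with bumps immediately to the left and right of a point thus shows that $P_1'$, $P_2$, and $F_2''$ are $O(h)$ on $J^{(1)}$. It follows that $P_1$ and $F_2'$ are $O(h^2)$ on $J^{(2)}$.

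From $t\in J^{(2)}$, move a distance $s\le h$ in the direction in which $F_1$ decreases. Nonnegativity gives

$$0\le F_1(t)-b(0)|P_1(t)|\,s+O(hs^2).$$

Taking $s$ to be a sufficiently small constant times $|P_1(t)|/h$ yields $P_1^2=O(hF_1)$. Likewise, $(F_2')^2=O(hF_2)$. Hence

$$|\Omega|=O\big(h(F_1+F_2)\big)\qquad\text{on }J^{(2)}.$$

Each of the two components of $J^{(2)}\setminus J^{(K_2)}$ contains a point where $F_1+F_2\le h^3/(K_2-2)$. Integrating (26) between these points gives

$$\int_{J^{(K_2)}}(F_1+F_2)=O\big(h^4/(K_2-2)\big),$$

where the implied constant does not depend on $K_2$. A large $K_2$ proves the claim.

By (24), the claim applies to $J=[t_*/4,3t_*/4]$ with $h=O((R_*-R)^{1/4})$ when $R$ is close to $R_*$. Iterate it, halving $h$ each time. The total length removed at each end is at most $2K_2h$. This is less than $t_*/12$ for all $R\in[R_0,R_*)$ if $R_0$ is close enough to $R_*$. Then $F_1=F_2=0$ on $J_0$, so $P_2=0$ there. By (25), $\nu$ has density $\beta\eta'/\eta^2$ on $J_0$, which is bounded away from zero. ∎
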